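\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\method}{\textsc{TACIT-Switch}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Local Stability of TACIT-Switch:\\
A Short Proof from Two Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does it take to prove that a learned handoff rule tolerates incorrect
teacher labels? Lei and Huang showed that the \method{} estimator exists, is
locally unique, and has error \(O(\sqrt{p/n}+\rho_T)\) when a fraction
\(\rho_T\) of its \(n\) training records carry a wrong interval. Their proof
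covers the sphere by a net and then treats existence, uniqueness, and accuracy
separately. We prove the full theorem from two elementary inequalities. One
Gaussian integral controls the sampling error. One bound on the distance to a
constrained minimizer gives existence, uniqueness, and accuracy by
substitution. Both devices are classical, and we derive each in a few lines.
The assumptions are unchanged, and the sampling term is smaller by a factor
of more than \(\sqrt2\).
\end{abstract}

\section{Introduction}

A language-model agent can save cost by starting a task with a cheap model and
passing it to a strong model when trouble appears. \method{}
\citep{lei2026tacit} learns the timing of this handoff from windows marked by
an offline teacher. It combines a mixture-cure model
\citep{farewell1982mixture} with interval censoring
\citep{turnbull1976interval}. Since some windows will be wrong, the fitted rule
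should change little when a few of them are replaced. Theorem~1 of
\citet{lei2026tacit} gives this guarantee near the clean population target.
Later work measures handoff outcomes directly \citep{matos2026curves}, but we
know of no second proof of the theorem.

Any proof has two tasks, and existing methods address them in different ways.
The first is to bound the norm of a sub-Gaussian vector. Lei and Huang use a
covering net, \citet{liu2025norm} average the moment generating function over
the sphere, and \citet{hsu2012tail} average it over a Gaussian. The last
approach is a form of the method of mixtures
\citep{robbins1970boundary,delapena2007pseudo}. The second task is to turn a
small gradient into a nearby stationary point. Lei and Huang show that the
gradient points outward on the boundary of a ball, whereas
\citet{kuchibhotla2018deterministic} uses a contraction mapping.
\citet{loh2015regularized} bound statistical error from the first-order
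inequality of a constrained problem, and a posteriori error bounds in
optimization control the distance from an arbitrary point to the solution
\citep{pang1987posteriori}.

We borrow Gaussian averaging for the first task and the last two ideas for the
second. The order of the argument matters. We bound the distance from
\emph{every} point of the ball to a minimizer \emph{before} knowing that the
minimizer is stationary. The error rate then places the minimizer in the
interior, so the boundary needs no analysis, and the same bound excludes a
second stationary point. Our contribution is this shorter route to the theorem;
neither inequality is new.

We first recall the model, then state the result
(Theorem~\ref{thm:stability}) and compare the proofs.
Appendix~\ref{app:theory} contains the assumptions and the complete argument.

\section{Problem Formulation and Teacher Noise}
\label{sec:problem}

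\subsection{Handoff score and censored likelihood}

The model is that of \citet{lei2026tacit}. A task has features \(x\) and
nonnegative diagnostic vectors \(u(t)\), one per step. Weights \(w\) in the
simplex define the cumulative risk \(R_w(t)=\sum_{j\le t}w^\top u(j)\). The
strong model succeeds with probability
\(\pi_\gamma(x)=\operatorname{sigmoid}(x^\top\gamma)\). Given success, the
risk threshold for handoff has the log-normal distribution function
\(F_{\beta,s}(z\mid x)=\Phi((\log z-x^\top\beta)/s)\). With
\(\theta=(w,\gamma,\beta,s)\), the handoff score is
\[
  q_\theta(x,u(1{:}t))=\pi_\gamma(x)\,F_{\beta,s}(R_w(t)\mid x).
\]
A training record \(O\) has loss \(\ell(\theta;O)=-\log\mathcal L(\theta;O)\),
where, suppressing \(x\),
\[
\mathcal L(\theta;O)=
\begin{cases}
1-\pi_\gamma, & \text{strong model fails},\\
\pi_\gamma\,[F_{\beta,s}(R_w(t_2))-F_{\beta,s}(R_w(t_1-1))],
  & \text{success, teacher window }[t_1,t_2],\\
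\pi_\gamma\,[1-F_{\beta,s}(R_w(H))],
  & \text{success, right-censored at step }H,\\
\pi_\gamma, & \text{success, no timing label}.
\end{cases}
\]
We write \(\theta\in\R^p\) in identifiable, unconstrained local coordinates.

\subsection{Clean and corrupted objectives}

The clean records are \(O_1^0,\ldots,O_n^0\). The learner sees
\(O_1,\ldots,O_n\), which differ from them only in the teacher intervals
indexed by a set \(\mathcal I_T\). This set and the replacement intervals may
depend on the whole sample. For a deterministic regularizer \(\mathcal P\),
the population, clean empirical, and corrupted empirical objectives are
\[
  M=\E\,\ell(\cdot\,;O_1^0)+\mathcal P,\qquad
  \widehat M_n^0=\frac1n\sum_{i=1}^n\ell(\cdot\,;O_i^0)+\mathcal P,\qquad
  \widehat M_n=\frac1n\sum_{i=1}^n\ell(\cdot\,;O_i)+\mathcal P.
\]
The target \(\theta^\dagger\) is a local minimizer of \(M\), and \(\ball\)
denotes the closed Euclidean ball of radius \(r\) around it.

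\section{Local Stability: Statement and Proof Structure}
\label{sec:result}

\subsection{Finite-sample guarantee}

Assumption~\ref{ass:regularity} restates the hypotheses of Lei and Huang. It
supplies the radius \(r\), a curvature bound \(\mu\), a sub-Gaussian scale
\(\sigma\), and a bound \(G_T\) on the gradient change caused by one wrong
interval.

\begin{theorem}[Local stability, after Lei and Huang]
\label{thm:stability}
Let \(\delta\in(0,1)\), let Assumption~\ref{ass:regularity} hold with
\(|\mathcal I_T|\le\rho_Tn\), and put
\begin{equation}
  b_n(\delta)=\sigma\sqrt{\frac{2p\log2+4\log(2/\delta)}{n}}+G_T\rho_T.
  \label{eq:radius}
\end{equation}
Suppose \(b_n(\delta)<\mu r/2\). On an event of probability at least
\(1-\delta\), the objective \(\widehat M_n\) has exactly one stationary point
\(\widehat\theta\) in \(\ball\), and
\begin{equation}
  \|\widehat\theta-\theta^\dagger\|_2\le\frac{2b_n(\delta)}{\mu}.
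  \label{eq:parameter}
\end{equation}
Suppose also that \(\theta\mapsto q_\theta(x,u(1{:}t))\) is \(L_q\)-Lipschitz
on \(\ball\) for every evaluation task and step. Then, on that event and for
all of these tasks and steps,
\begin{equation}
  |q_{\widehat\theta}(x,u(1{:}t))-q_{\theta^\dagger}(x,u(1{:}t))|
  \le\frac{2L_qb_n(\delta)}{\mu}.
  \label{eq:score}
\end{equation}
\end{theorem}

Theorem~1 of \citet{lei2026tacit} is this statement with \(b_n(\delta)\)
replaced throughout by
\[
  a_n(\delta)=\sigma\sqrt{\frac{8p\log5+8\log(4/\delta)}{n}}+G_T\rho_T.
\]
The quantity under this square root is more than twice the one in
Equation~\eqref{eq:radius}, so \(b_n(\delta)<a_n(\delta)\). Their hypothesis
therefore implies ours, and our conclusions imply theirs.
Appendix~\ref{app:proof} gives the proof.

\subsection{Comparison with earlier arguments}

Let \(Z\) be the sum of the centered clean gradients at \(\theta^\dagger\),
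divided by \(\sigma\sqrt n\). The proof establishes
\[
  \E\,e^{\|Z\|_2^2/4}\le2^{p/2}
  \qquad\text{and}\qquad
  \|\theta-\widehat\theta\|_2\le\frac2\mu\|\nabla\widehat M_n(\theta)\|_2
  \quad(\theta\in\ball),
\]
where the second inequality holds on the event in the theorem. We call them the
\emph{moment bound} and the \emph{distance bound}.
Table~\ref{tab:comparison} shows what they replace.

\begin{table}[ht]
\caption{\textbf{Steps in the two proofs.} Only the accounting for corrupted
records is carried over.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{p{0.17\linewidth}p{0.42\linewidth}p{0.31\linewidth}}
\toprule
Step & \citet{lei2026tacit} & This paper \\
\midrule
Sampling error
 & Net of size \(5^p\) (quoted); scalar tail bound; union bound over the net;
   passage from net to norm
 & Moment bound (one integral); Markov's inequality \\
\addlinespace
Corruption & Sum the recordwise bounds & Same \\
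\addlinespace
Existence & Integrate the Hessian along rays to obtain an outward gradient on
   the boundary
 & Distance bound at \(\theta^\dagger\) \\
\addlinespace
Error rate & Separate strong-monotonicity calculation
 & Same substitution \\
\addlinespace
Uniqueness & Appeal to strong convexity
 & Distance bound at a zero of \(\nabla\widehat M_n\) \\
\bottomrule
\end{tabular}
\end{table}

A proof can also be assembled from general results, but their proofs contain
more work than this theorem needs. The moment bound is a special case of
Remark~2 of \citet{hsu2012tail}. Their sharper tail inequality goes on to
estimate a chi-square moment generating function and optimize a free parameter;
we need neither step. The tail bound we use is the case \(\varepsilon^2=1/2\) of
Theorem~2 of \citet{liu2025norm}, proved there through an inequality for ratios
of Bessel functions. The deterministic step can be obtained from Theorem~2.1 of
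\citet{kuchibhotla2018deterministic}, by way of an upper curvature bound and
the Banach fixed-point theorem. We use only the first two derivatives of a
function of one variable.

\section{Conclusion and Limitations}

The stability theorem for \method{} follows from a Gaussian integral and a
distance bound. Because the distance bound holds throughout the ball, it also
covers inexact fitting. On the event in Theorem~\ref{thm:stability}, the
triangle inequality puts any \(\widetilde\theta\in\ball\) with
\(\|\nabla\widehat M_n(\widetilde\theta)\|_2\le\eta\) within
\(2(b_n(\delta)+\eta)/\mu\) of \(\theta^\dagger\).

The result shares the limitations of the original. It says nothing about
stationary points outside \(\ball\) or about whether an optimizer reaches
\(\ball\). Concentration of the clean Hessian remains a hypothesis. Finally,
the constants in Equation~\eqref{eq:radius} were chosen to keep the integral
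simple and are not optimal.

\subsection*{AI use statement}

This paper was written by Claude, an AI model. It reports no experiments, and
the proof relies on no machine computation.

\appendix

\section{Finite-Sample Analysis}
\label{app:theory}

\subsection{Regularity conditions}

These are the conditions in Assumption~1 of \citet{lei2026tacit}.

\begin{assumption}[Local regularity and bounded influence]
\label{ass:regularity}
The clean records are i.i.d. The ball \(\ball\) lies in the interior of the
coordinate chart. On \(\ball\), the function \(M\) and every recordwise loss
are \(C^2\), and derivatives of order at most two commute with expectation. The
positive constants \(r,\mu,\sigma,G_T,H_T\) satisfy the following.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=2pt]
\item \(\nabla M(\theta^\dagger)=0\), and \(\nabla^2M\succeq\mu I_p\) on
\(\ball\).
\item The vectors
\(\xi_i=\nabla\ell(\theta^\dagger;O_i^0)-\E\nabla\ell(\theta^\dagger;O_i^0)\)
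obey \(\E e^{v^\top\xi_i}\le e^{\sigma^2\|v\|_2^2/2}\) for all \(v\in\R^p\).
\item The event
\(\sup_{\ball}\|\nabla^2\widehat M_n^0-\nabla^2M\|_{\rm op}\le\mu/4\) has
probability at least \(1-\delta/2\).
\item \(|\mathcal I_T|\le\rho_Tn\) and \(H_T\rho_T\le\mu/4\). The difference
\(D_i=\ell(\cdot\,;O_i)-\ell(\cdot\,;O_i^0)\), which vanishes for
\(i\notin\mathcal I_T\), satisfies
\(\|\nabla D_i(\theta^\dagger)\|_2\le G_T\) and
\(\sup_{\ball}\|\nabla^2D_i\|_{\rm op}\le H_T\).
\end{enumerate}
\end{assumption}

\subsection{Proof of Theorem~\ref{thm:stability}}
\label{app:proof}

Put \(Z=(\sigma\sqrt n)^{-1}\sum_{i=1}^n\xi_i\). By independence and item~(ii),
\(\E e^{v^\top Z}\le e^{\|v\|_2^2/2}\) for all \(v\in\R^p\). Since
\(v^\top Z-\|v\|_2^2=\|Z\|_2^2/4-\|v-Z/2\|_2^2\), Tonelli's theorem gives
\begin{equation}
  \pi^{p/2}\,\E e^{\|Z\|_2^2/4}
  =\int_{\R^p}\E e^{v^\top Z-\|v\|_2^2}\,dv
  \le\int_{\R^p}e^{-\|v\|_2^2/2}\,dv
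  =(2\pi)^{p/2}.
  \label{eq:moment}
\end{equation}
By Markov's inequality, \(\|Z\|_2^2\le2p\log2+4\log(2/\delta)\) except with
probability at most \(\delta/2\). From now on, work on the event that this
bound and the bound in item~(iii) both hold. It has probability at least
\(1-\delta\).

Write \(\widehat M_n=M+(\widehat M_n^0-M)+n^{-1}\sum_{i\in\mathcal I_T}D_i\).
The middle term has gradient \(\sigma Z/\sqrt n\) at \(\theta^\dagger\).
Bounding the three terms in turn with items~(i), (iii), and~(iv), we get
\begin{align}
  \|\nabla\widehat M_n(\theta^\dagger)\|_2
  &\le0+\frac{\sigma\|Z\|_2}{\sqrt n}+G_T\rho_T\le b_n(\delta),
  \label{eq:gradient}\\
  \nabla^2\widehat M_n
  &\succeq\Bigl(\mu-\frac\mu4-H_T\rho_T\Bigr)I_p\succeq\frac\mu2I_p
  \quad\text{on }\ball.
  \label{eq:curvature}
\end{align}

Let \(\widehat\theta\) minimize \(\widehat M_n\) over the compact ball
\(\ball\). Given \(\theta\in\ball\), put \(h=\theta-\widehat\theta\) and
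\(\varphi(\tau)=\widehat M_n(\widehat\theta+\tau h)\) for \(0\le\tau\le1\).
Minimality gives \(\varphi'(0)\ge0\), and Equation~\eqref{eq:curvature} gives
\(\varphi''\ge\frac\mu2\|h\|_2^2\). Hence
\(\frac\mu2\|h\|_2^2\le\varphi'(1)=h^\top\nabla\widehat M_n(\theta)\), and by
Cauchy--Schwarz,
\begin{equation}
  \|\theta-\widehat\theta\|_2\le\frac2\mu\|\nabla\widehat M_n(\theta)\|_2
  \qquad\text{for every }\theta\in\ball.
  \label{eq:distance}
\end{equation}

Taking \(\theta=\theta^\dagger\) and using Equation~\eqref{eq:gradient} gives
\(\|\widehat\theta-\theta^\dagger\|_2\le2b_n(\delta)/\mu<r\). This is
Equation~\eqref{eq:parameter}, and it shows that \(\widehat\theta\) is an
interior minimizer, hence stationary. Taking \(\theta\) to be any stationary
point in \(\ball\) gives \(\theta=\widehat\theta\). Finally,
Equation~\eqref{eq:score} follows from Equation~\eqref{eq:parameter} by the
Lipschitz hypothesis. \qed

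\end{document}
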